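\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathcal E}
\newcommand{\stmt}[1]{\smallskip\noindent{\bf #1:}}
\newcommand{\eop}{\hfill$\square$}
\allowdisplaybreaks

\title{\LARGE\bf Learning steady states from experiments\\ too short for system identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the steady states of an unknown linear system can be computed from one input-output trajectory that is too short to identify the system. For a generic system with $n$ states, $m$ inputs, and lag $\ell$, identification takes $n+m+(m+1)\ell$ samples. We show that determining the steady states exactly takes $n+m+m\ell$ samples, whereas approximating them arbitrarily well takes only $n+m+\ell$. Between these lengths, samples are traded against sensitivity to noise. Under output noise of size $\delta$, the shortest experiment with error $O(\delta^{1/h})$, $h\in\mathbb N$, has exactly $n+m+\lceil m/h\rceil\ell$ samples. The rate $\delta^{q/m}$ takes $n+m+q\ell$ samples, up to fewer than $q$ additional ones. The upper bounds are attained by explicit open-loop inputs, and the lower bounds also cover adaptive experiments.
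\end{abstract}

\section{INTRODUCTION}

Controllers based on online optimization steer a plant towards the equilibrium that is currently optimal, and therefore need to know which input-output pairs are equilibria. For stable plants, the steady-state gain is often the only model that appears in the control law \cite{Colombino,Bianchin}. Nonhoff and M\"uller \cite[Lemma~1]{NM21} used the fundamental lemma \cite{Willems} to describe all steady states by an equation $S_uu+S_yy=0$ whose coefficients are computed from one recorded trajectory; see also \cite{NM22}. However, their excitation condition is strong enough to identify the entire system. This raises the question whether steady states can be learned from less data than a model, and at what price.

The closest earlier result is due to Camlibel, van Waarde, and Rapisarda \cite{Camlibel}, who found the shortest experiment for identification, improving on \cite{Waarde}. Rank conditions under which given noise-free data determine a value of a scalar transfer function are developed in \cite{Burohman,Ackermann}. Short experiments under bounded noise have been designed for identification \cite{Shakouri} and for robust stabilization \cite{Peregudin}. For long experiments with stochastic noise, constant inputs can make the variance of a static gain estimate insensitive to the model order \cite{Martensson}. To our knowledge, neither the minimal length needed for the steady states of a multi-input system nor the accuracy attainable below that length has been determined.

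We make two contributions. First, we construct inputs for which a regularized version of the formula in \cite{NM21} recovers the steady-state gain with an error that is a prescribed fractional power of the noise level. The shortest of these experiments has $n+m+\ell$ samples, so the product $m\ell$ in the length required for identification disappears. Second, we prove lower bounds for all deterministic experiments, including adaptive ones. Together, the bounds show that every further $\ell$ samples raise the optimal exponent by $1/m$. The length needed for each exponent is determined up to fewer than $m$ samples, and exactly for the exponents $1,\frac12,\frac13,\dots$

Exciting several inputs at once with distinguishable signals is common in multisine testing \cite{Grauer}. Our design can be viewed as a limiting form of this idea, in which the frequencies merge at zero. The resulting gap between exact and approximate recovery resembles the gap between rank and border rank in algebraic complexity \cite{Bini}.

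Section~\ref{sec:set} formulates the problem, and Section~\ref{sec:alg} describes the experiment and the estimator. Section~\ref{sec:err} contains the error bounds, which are illustrated in Section~\ref{sec:ex}. We close in Section~\ref{sec:con} and collect the proofs in the Appendix.

\textit{Notation:} We write $\I_{[a,b]}=[a,b]\cap\mathbb Z$. The Euclidean and spectral norms are $\norm\cdot$, the pseudoinverse is $X^\dagger$, the $i$th unit vector is $e_i$, and $1_k$ consists of $k$ ones. The Hankel matrix $H_L(w)$ has the columns $(w_t,\dots,w_{t+L-1})$, where parentheses denote vertical stacking. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$ as $\delta\to0$. For a matrix $X$ and $\delta>0$, let
\[
W_\delta(X)=\delta(XX^\top+\delta^2I)^{-1/2},\quad W_0(X)=I-XX^\dagger.
\]
A singular value decomposition shows, for all $\delta\ge0$, that $\norm{W_\delta(X)}\le1$, $\norm{W_\delta(X)X}\le\delta$, and
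\begin{equation}\label{eq:ridge}
\norm{W_\delta(X)w}^2=\min_\alpha\ \norm{X\alpha-w}^2+\delta^2\norm\alpha^2,
\end{equation}
with a minimizer that depends linearly on $w$.

\section{SETTING}\label{sec:set}

The plant is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, and $n,m,p\ge1$. The unknown parameter $\theta=(A,B,C,D,x_0)$ includes the initial state. The lag is the least $k$ for which $\mathcal O_k=(C,CA,\dots,CA^{k-1})$ has rank $n$. If $I-A$ is invertible, the steady states are the pairs $(u,Gu)$, where
\[
G=G(\theta)=C(I-A)^{-1}B+D.
\]
We analyze the problem near an arbitrary parameter $\theta^\circ$ with the following properties.

\stmt{Assumption 1} At $\theta^\circ$, system \eqref{eq:sys} is controllable and observable with lag $\ell$, and $I-A$ is invertible.

\stmt{Assumption 2} At $\theta^\circ$, the pair $(A,\,Be_1+(A-I)x_0)$ is controllable.

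\smallskip
\textit{Remark 1:} Assumption~2 says that a unit step on the first input excites every mode. It is used only for the upper bounds. Both assumptions hold on an open and dense set of parameters, and neither requires stability.

Throughout, $\Theta$ is a closed ball of radius $\rho>0$ around $\theta^\circ$, where $\norm\theta$ is the largest norm of the five components. We take it small enough that $I-A$ is invertible and $\mathcal O_\ell$ has rank $n$ on $\Theta$. The measurements $\tilde y_t$ satisfy $\norm{\tilde y_t-y_t}\le\delta$.

\stmt{Definition 1} An \emph{experiment of length $N$} is a deterministic rule that, for $t\in\I_{[0,N-1]}$, chooses $u_t\in[-1,1]^m$ as a function of $\tilde y_0,\dots,\tilde y_{t-1}$, and finally computes an estimate $\hat G$ from all $N$ samples. Its \emph{error} is the supremum of $\norm{\hat G-G(\theta)}$ over all $\theta\in\Theta$ and all admissible noise. The infimum of the error over all experiments of length $N$ is $\E_N(\delta)$.

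\smallskip
An experiment may depend on $\Theta$ and $\delta$. Clearly, $\E_N(\delta)$ is nonincreasing in $N$. The relevant lengths turn out to be
\begin{equation}
N_q=n+m+q\ell,\qquad q\in\I_{[1,m+1]}.
\end{equation}
The largest of them is known from identification. We quote this result for comparison only.

\stmt{Theorem 1} (\cite[eq.~(12) and Theorem~7]{Camlibel}) Suppose that a minimal system has order $n$ and lag $\ell$, and that these numbers are given as upper bounds. Every noise-free trajectory that determines the system up to a change of state coordinates has at least $N_{m+1}$ samples. An online input design attains this length.

\section{ALGORITHM}\label{sec:alg}

The design parameter is the desired exponent $\gamma\in(0,1]$ of the noise level. We call input channel $i\in\I_{[1,m]}$ \emph{free} if $\lceil i\gamma\rceil>\lceil(i-1)\gamma\rceil$, and \emph{driven} otherwise. There are $q=\lceil\gamma m\rceil$ free channels, including channel~1. The numbers $a_i=1+i\gamma-\lceil i\gamma\rceil\in(0,1]$, $i\in\I_{[0,m]}$, satisfy
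\begin{equation}\label{eq:a}
a_i=\begin{cases}a_{i-1}+\gamma-1,& i\text{ free},\\ a_{i-1}+\gamma,& i\text{ driven}.\end{cases}
\end{equation}
Let $s$ be the number of $i\in\I_{[0,m-1]}$ with $i\gamma\in\mathbb Z$. Then the set $\mathcal I=\{i\in\I_{[1,m-1]}:a_i<1\}$ has $m-s$ elements. By \eqref{eq:a},
\begin{equation}\label{eq:driven}
i\text{ driven}\ \Longrightarrow\ a_{i-1}\le1-\gamma\ \text{ and }\ i-1\in\mathcal I.
\end{equation}
Finally, let $J=\mathrm{diag}(1_{\ell+1}\otimes I_m,\,1_{\ell+1}\otimes I_p)$.

\medskip\noindent
\fbox{\parbox{.95\linewidth}{
\underline{Algorithm 1: Short Steady-State Experiment}

\smallskip
Given $n,\ell,\delta,\gamma$, and signals $v_{i,t}\in[-1,1]$ for the free channels $i\ge2$, set $N=N_q+q-s$ and $v_{1,t}\equiv1$. Set $\omega_{i,0}=0$ for $i\in\mathcal I$ and $\omega_{i,t}\equiv0$ for $i\notin\mathcal I$.

For $t\in\I_{[0,N-1]}$, apply
\begin{equation}\label{eq:u}
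u_{i,t}=\begin{cases}v_{i,t},& i\text{ free},\\ \delta^{a_{i-1}}\omega_{i-1,t},& i\text{ driven},\end{cases}
\end{equation}
and, for $i\in\mathcal I$, update
\begin{equation}\label{eq:om}
\omega_{i,t+1}-\omega_{i,t}=\begin{cases}v_{i,t}+\delta^{1-\gamma}\omega_{i-1,t},& i\text{ free},\\ \omega_{i-1,t},& i\text{ driven}.\end{cases}
\end{equation}
With $\tilde H=(H_{\ell+1}(u),H_{\ell+1}(\tilde y))$, compute
\begin{equation}\label{eq:S}
\begin{bmatrix}S_u&S_y\end{bmatrix}=W_\delta(\tilde H)J,\quad \hat G=-S_y^\dagger S_u.
\end{equation}
}}
\medskip

The first input is constant, $q-1$ inputs are arbitrary, and the others are iterated sums of small amplitude. Roughly speaking, a free channel costs $\ell+1$ samples and a driven channel costs one. Since the driven channels move slowly, linear combinations of data windows come within $O(\delta^\gamma)$ of every equilibrium of unit size. Since they are small, these combinations need coefficients of size $\delta^{\gamma-1}$, which amplify the noise to $O(\delta^\gamma)$. The exponents $a_i$ balance the two effects.

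Two cases are particularly simple. For $\gamma=1/m$, we obtain $N=n+m+\ell$ and the polynomial inputs
\begin{equation}\label{eq:poly}
u_{i,t}=\delta^{(i-1)/m}\binom{t}{i-1}.
\end{equation}
For $\gamma=1$, the first input is held constant and all others are free. The plant then acts as an affine system with $m-1$ inputs, a class treated by data-driven methods in \cite{Berberich}.

For $\delta=0$ and $\ell=n$, the matrices $S_u,S_y$ in \eqref{eq:S} agree with those of \cite[Lemma~1]{NM21} up to sign. The next result shows that the regularized formula is accurate whenever the true steady states nearly satisfy it.

\stmt{Lemma 1} Let Assumption~1 hold and $N>\ell$. There is a constant $c$, depending only on $\Theta$ and $N$, such that for all $\theta\in\Theta$, all $\delta\ge0$, and all inputs and admissible noise, the estimate \eqref{eq:S} satisfies
\[
\norm{\hat G-G}\le c\,\norm{S_u+S_yG}.
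\]

\textit{Remark 2:} Algorithm~1 runs in open loop and uses neither $\theta^\circ$ nor $\Theta$. It only addresses the steady states. The controller of \cite{NM21} also predicts transients, for which it needs further data.

\section{ERROR ANALYSIS}\label{sec:err}

We first state the guarantee for Algorithm~1.

\stmt{Theorem 2} Let Assumptions 1 and 2 hold and $\gamma\in(0,1]$. For almost every choice of the free signals, there exist a ball $\Theta$ and $c,\delta_0>0$ such that, for all $\delta\in(0,\delta_0]$, Algorithm~1 is an experiment of length $N_q+q-s$ with error at most $c\,\delta^\gamma$. For $\gamma=1$, this also holds for $\delta=0$.

\smallskip
For $q=1$ there are no signals to choose. The following converse holds however small the ball $\Theta$ is, and even though the experiment may be tailored to it.

\stmt{Theorem 3} Let Assumption~1 hold, $q\in\I_{[0,m-1]}$, and $N<N_{q+1}$. There exists $c>0$ such that
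\[
\E_N(\delta)\ge c\,\delta^{q/m}\quad\text{for all }\delta\in(0,1].
\]
Moreover, every experiment of length $N<N_m$ has positive error for $\delta=0$.

\smallskip
The proof assigns to the data an $m\times m$ polynomial matrix that equals the identity at $z=1$. If the data determine $G$ to accuracy $\varepsilon$, this matrix has size $O(\varepsilon/\delta)$. If the experiment is short, it also lies within $O(\varepsilon)$ of a matrix of rank $q$ at suitable points. Its determinant then forces $(\varepsilon/\delta)^q\varepsilon^{m-q}$ to be bounded away from zero. Combining both theorems gives our main conclusion.

\stmt{Corollary 1} Let Assumptions 1 and 2 hold, and let $\Theta$ be sufficiently small.
\begin{enumerate}
\item Some experiment of length $N$ recovers $G$ exactly from noise-free data if and only if $N\ge n+m+m\ell$. In this case, $\E_N(\delta)\asymp\delta$.
\item $\E_N(\delta)\to0$ as $\delta\to0$ if and only if $N\ge n+m+\ell$.
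\item For every integer $h\ge1$, $\E_N(\delta)=O(\delta^{1/h})$ if and only if $N\ge n+m+\lceil m/h\rceil\ell$.
\item For $q\in\I_{[1,m]}$, the least $N$ with $\E_N(\delta)=O(\delta^{q/m})$ lies between $N_q$ and $N_q+q-\gcd(m,q)$. Moreover, $\E_N(\delta)\asymp\delta^{q/m}$ whenever
\[
N_q+q-\gcd(m,q)\le N<N_{q+1}.
\]
\end{enumerate}

\textit{Remark 3:} Identification has no such intermediate regime. If $N<N_{m+1}$, the worst-case error in the first $2n+1$ Markov parameters is bounded below by a positive constant, uniformly over all experiments and even for $\delta=0$. This is shown at the end of the Appendix.

\textit{Remark 4:} If $q$ does not divide $m$, Corollary~1 leaves the exact exponent open at the $q-\gcd(m,q)$ lengths starting at $N_q$. Their number does not depend on $n$ or $\ell$. Also, all rates refer to $\delta\to0$ at fixed $N$. The constants depend on the plant and may be large.

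\section{EXAMPLES}\label{sec:ex}

The mechanism is already visible for $n=p=1$ and $m=2$. Under the input $u_t=(1,\sqrt\delta\,t)$ from \eqref{eq:poly}, the output is
\[
y_t=G_1+\sqrt\delta\,(G_2t+G_2')+cA^t,
\]
where $G_2'$ is the derivative at $z=1$ of the second entry of the transfer function. Generically, four samples determine $A$, $c$, the slope, and the intercept up to $O(\delta)$. The slope gives $G_2$ with error $O(\sqrt\delta)$, and the intercept gives $G_1$ with bias $\sqrt\delta\,G_2'$. By Theorem~3, no four samples achieve a better rate.

The plant simulated in \cite{NM21} has $n=5$, $m=2$, and $p=1$, so $\ell=5$. For these dimensions, the excitation condition of \cite[Lemma~1]{NM21}, which covers all plants at once, requires 32 samples. The shortest identification experiment has 22. By Corollary~1, the steady states can be found exactly from 17 samples. The optimal error is of order $\sqrt\delta$ for $12\le N\le16$, and it does not vanish for $N\le11$.

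With a third input, identification takes 28 samples, and the order of $\E_N(\delta)$ is as follows.
\begin{center}
\begin{tabular}{c|cccc}
$N$ & $\le12$ & $13$--$17$ & $19$--$22$ & $\ge23$\\ \hline
$\E_N(\delta)$ & $1$ & $\delta^{1/3}$ & $\delta^{2/3}$ & $\delta$
\end{tabular}
\end{center}
At $N=18$, our bounds place the exponent between $1/2$ and $2/3$. The rate $\delta^{2/3}$ is attained by $u_{1,t}=1$, a random signal $u_{2,t}$, and
\[
u_{3,t}=\delta^{1/3}\sum_{k<t}u_{2,k}+\delta^{2/3}\binom t2 .
\]

\section{CONCLUSIONS}\label{sec:con}

Exact knowledge of the steady states saves precisely $\ell$ samples compared with identification. Approximate knowledge saves up to $m\ell$ samples, and the price is a smaller exponent of the noise level. Open problems include the lengths described in Remark~4, the dependence of the constants on the plant, and the use of such experiments inside an online optimization loop.

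\section*{APPENDIX}

Let $d=N-\ell$ be the number of columns of $\tilde H$, and let $H$ be the corresponding noise-free matrix, so that $\tilde H-H=O(\delta)$. Constants in $O(\cdot)$ do not depend on $\theta\in\Theta$, on $\delta$, or on the noise.

\subsection{Proof of Lemma 1}

Fix $w=(u,y)$ and let $\sigma=\norm{S_uu+S_yy}$. By \eqref{eq:ridge}, there is $\alpha$ with $\norm{\tilde H\alpha-Jw}\le\sigma$ and $\delta\norm\alpha\le\sigma$. Thus $H\alpha=Jw+O(\sigma)$.

The vector $H\alpha$ is a trajectory of \eqref{eq:sys} of length $\ell+1$. Let $\bar x_0,\bar x_1$ be its first two states. Since $\mathcal O_\ell$ has rank $n$, they are obtained by applying the same linear map to the first and to the last $\ell$ samples, and this map is bounded on $\Theta$. Hence $\bar x_1-\bar x_0=O(\sigma)$. It follows that $\bar x_0=(I-A)^{-1}Bu+O(\sigma)$, and therefore
\[
\norm{y-Gu}\le c\,\norm{S_uu+S_yy}.
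\]
Now take $y=\hat Gu$. This choice minimizes the right-hand side over $y$, so the latter is at most $c\norm{(S_u+S_yG)u}$. \eop

\subsection{Proof of Theorem 2}

Collect the $\omega_{i,t}$, $i\in\mathcal I$, in $\omega_t$, and the free signals $v_{i,t}$, $i\ge2$, in $v'_t$. The cascade of \eqref{eq:u}, \eqref{eq:om}, and \eqref{eq:sys} is a linear system $\chi_{t+1}=F\chi_t+Ev'_{t+\ell+1}$ with state
\[
\chi_t=(x_t,\omega_t,v_1,v'_t,\dots,v'_{t+\ell}),
\]
where $v_1$ is regarded as a constant state. The dimension of $\chi_t$ is
\[
n+(m-s)+1+(q-1)(\ell+1)=d.
\]
Let $L$ be the linear map that takes a state of the cascade to the resulting $\ell+1$ inputs and outputs. Then $H=LX$, where $X=[\chi_0\ \cdots\ \chi_{d-1}]$ is square. We show that $X^{-1}$ is bounded, and then that $L$ nearly produces every equilibrium.

\subsubsection*{Part 1 (Excitation)}
Set $\theta=\theta^\circ$ and $\delta=0$. The driven inputs and the terms $\delta^{1-\gamma}\omega_{i-1,t}$ then vanish; for $\gamma=1$ there are no such terms. We claim that $(F,[E\ \chi_0])$ is controllable for $\chi_0=(x_0,0,1,0,\dots,0)$.

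Let a complex vector $\psi=(\xi,\pi,\kappa,\eta_0,\dots,\eta_\ell)$ satisfy $\psi^\top F=\lambda\psi^\top$, $\psi^\top E=0$, and $\psi^\top\chi_0=0$. Put $\pi_i=0$ for $i\notin\mathcal I$. From $\eta_\ell=0$ and $\eta_{j-1}=\lambda\eta_j$, all $\eta_j$ vanish. The remaining equations are
\begin{gather*}
\xi^\top A=\lambda\xi^\top,\qquad \xi^\top x_0+\kappa=0,\\
\xi^\top Be_1+\pi_1=(\lambda-1)\kappa,\\
\xi^\top Be_i+\pi_i=0\quad(i\ge2\text{ free}),\\
(\lambda-1)\pi_i=\begin{cases}\pi_{i+1},& i+1\text{ driven},\\0,& i+1\text{ free},\end{cases}\quad(i\in\mathcal I).
\end{gather*}
If $\lambda\ne1$, the last line gives $\pi=0$ by downward induction. Then $\xi^\top(Be_1+(A-I)x_0)=0$, so $\xi=0$ by Assumption~2, and $\kappa=0$. If $\lambda=1$, then $\xi=0$ by Assumption~1. Hence $\kappa=0$ and $\pi_i=0$ for free $i$, while the last line and \eqref{eq:driven} give $\pi_i=0$ for driven $i$. In both cases $\psi=0$, and the Hautus test proves the claim.

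We now use the argument of \cite{Hautus}. Suppose that $\chi_0,\dots,\chi_{k-1}$ are independent, $1\le k<d$, and that no input moves $\chi_k$ out of their span. Then this span contains $\chi_0$ and the range of $E$ and is $F$-invariant, contradicting the claim. So some choice of $v'$ makes $X$ invertible.

Consequently, $\det X$ is a nonzero polynomial in $v'_0,\dots,v'_{N-1}$, and it is nonzero for almost every choice. Fix such a choice. By continuity, $X^{-1}$ is bounded for $\theta$ in a ball $\Theta$ and $\delta\in[0,\delta_0]$, for some $\delta_0\in(0,1]$. Since all $a_i$ are positive, decreasing $\delta_0$ also ensures $u_t\in[-1,1]^m$.

\subsubsection*{Part 2 (Approximate Equilibria)}
In the variables $\zeta_i=\delta^{a_i}\omega_i$, a driven input is $u_i=\zeta_{i-1}$. By \eqref{eq:a}, the update \eqref{eq:om} becomes
\begin{equation}\label{eq:zeta}
\zeta_{i,t+1}-\zeta_{i,t}=\begin{cases}\delta^{a_i}v_{i,t}+\zeta_{i-1,t},& i\text{ free},\\ \delta^\gamma\zeta_{i-1,t},& i\text{ driven}.\end{cases}
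\end{equation}
Given a unit vector $\bar u\in\R^m$, define a state $\bar\chi$ of the cascade as follows. The plant state is $(I-A)^{-1}B\bar u$. Each free signal $v_i$, including $v_1$, is constant and equal to $\bar u_i$. For $i-1\in\mathcal I$,
\[
\zeta_{i-1,0}=\begin{cases}-\delta^{a_i}\bar u_i,& i\text{ free},\\ \bar u_i,& i\text{ driven}.\end{cases}
\]
By \eqref{eq:a} and \eqref{eq:driven}, $|\omega_{i-1,0}|\le\delta^{\gamma-1}$ in both cases. Hence $\alpha=X^{-1}\bar\chi=O(\delta^{\gamma-1})$.

Consider the increment \eqref{eq:zeta} at $t=0$ for $i\in\mathcal I$. It is zero if $i$ is free and $i-1\in\mathcal I$. It is $\delta^\gamma\bar u_i$ if $i$ is driven. If $i$ is free and $i-1\notin\mathcal I$, then $a_{i-1}=1$ and $a_i=\gamma$, so it is again $\delta^\gamma\bar u_i$. As the free signals are constant, the increments obey a homogeneous linear recursion with bounded coefficients. They therefore remain $O(\delta^\gamma)$ for $\ell$ steps.

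Thus the inputs generated from $\bar\chi$ are $\bar u+O(\delta^\gamma)$, and the outputs are $G\bar u+O(\delta^\gamma)$. We obtain
\[
\tilde H\alpha=L\bar\chi+O(\delta\norm\alpha)=J(\bar u,G\bar u)+O(\delta^\gamma).
\]
By \eqref{eq:ridge}, $\norm{S_u+S_yG}=O(\delta^\gamma)$, and Lemma~1 gives the error bound. If $\gamma=1$ and $\delta=0$, there are no states $\omega_i$, and $H\alpha=J(\bar u,G\bar u)$ holds exactly. Then Lemma~1 gives $\hat G=G$. \eop

\subsection{Proof of Theorem 3}

As usual in worst-case identification \cite{Tse}, we construct two plants that produce the same measurements. Part~1 selects the first plant, Part~2 contains the determinant argument, and Part~3 builds the second plant. All constants are independent of the experiment.

By monotonicity, we may assume $N=N_{q+1}-1$, so that $d=n+m+q\ell-1\ge n$. We may also shrink $\Theta$. For a trajectory of \eqref{eq:sys}, let $z_t=(x_t,u_t,\dots,u_{t+\ell})$ and
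\begin{align*}
Z&=[z_0\ \cdots\ z_{d-1}],\\
Z_s&=\big((I-A)^{-1}B,\ 1_{\ell+1}\otimes I_m\big),\\
\Delta&=\det[x_1-x_0\ \cdots\ x_n-x_0].
\end{align*}

In this paragraph, all matrices are those of $\theta^\circ$. By definition of the lag, there is a unit vector $b$ with $CA^jb=0$ for $0\le j\le\ell-2$ and $CA^{\ell-1}b\ne0$. These relations imply that the vectors $b_j=A^jb$, $j\in\I_{[0,\ell-1]}$, are independent. Let $V_j=\mathrm{span}\{b_0,\dots,b_{j-1}\}$, so that $CV_{\ell-1}=\{0\}$. Moreover,
\begin{equation}\label{eq:b}
C(I-A)^{-1}b\ne0.
\end{equation}
Indeed, $\bar x=(I-A)^{-1}b$ satisfies $A\bar x=\bar x-b$. If $C\bar x=0$, induction gives $\mathcal O_\ell\bar x=0$, and hence $b=0$. We shrink $\Theta$ so that \eqref{eq:b}, with this fixed $b$, holds on all of $\Theta$.

\subsubsection*{Part 1 (Choice of the Plant)}
\emph{Claim: There is $c_0>0$ such that, for every experiment, some $\theta$ with $\norm{\theta-\theta^\circ}\le\rho/2$, $C=C^\circ$, and $A=A^\circ$ on $V_{\ell-1}$ yields $|\Delta|\ge c_0$ when the noise is zero.}

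Start from $\theta^\circ$ and put $k=n-\ell$. We successively fix $x_0,\dots,x_k$ such that $x_t$ has distance at least a positive constant from
\begin{align*}
\mathcal L_t&=V_{\ell-1}+\mathrm{span}\{x_0,\dots,x_{t-1}\}\quad\text{and}\\
\mathcal L'_t&=V_\ell+\mathrm{aff}\{x_0,\dots,x_{t-1}\}\quad(\text{if }t\ge1).
\end{align*}
Both sets have dimension at most $\ell+t-1\le n-1$. Any ball of radius $\varrho$ contains a point at distance at least $\varrho/4$ from two given hyperplanes. So it suffices to show that $x_t$ can be placed anywhere in a ball of constant radius.

This is clear for $x_0$. Once $x_t$ is fixed, choose a unit vector $\phi_t\perp\mathcal L_t$ with $\phi_t^\top x_t=\mathrm{dist}(x_t,\mathcal L_t)$. Add $f\phi_t^\top$ to $A$, where $\norm f\le\rho/(2n)$. This changes neither $A$ on $V_{\ell-1}$, nor $x_0,\dots,x_t$, nor the inputs $u_0,\dots,u_t$ chosen by the experiment. It moves $x_{t+1}$ by $(\phi_t^\top x_t)f$, as required.

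Finally, add $\tau b\phi_k^\top$ to $A$, where $0\le\tau\le\rho/(2n)$, and let $\mu=\phi_k^\top x_k$. For $j\in\I_{[0,\ell-1]}$, the state $x_{k+1+j}$ changes by $\tau w_j$, where $w_j\in\mu b_j+V_j$ does not depend on $\tau$. To see this, note that $w_0=\mu b$. For $j\le\ell-2$, the vector $w_j$ lies in $V_{\ell-1}$ and is annihilated by $C$ and $\phi_k^\top$. The outputs, and thus the inputs, are then unchanged so far, and $w_{j+1}=Aw_j+b\phi_k^\top x_{k+1+j}$, with $A$ and $x_{k+1+j}$ taken at $\tau=0$.

Therefore, $\Delta$ is a polynomial of degree $\ell$ in $\tau$ with leading coefficient
\[
\mu^\ell\det[x_1-x_0\ \cdots\ x_k-x_0\ \ b_0\ \cdots\ b_{\ell-1}].
\]
The modulus of this determinant is a fixed positive multiple of $\prod_{t=1}^k\mathrm{dist}(x_t,\mathcal L'_t)$, so the coefficient is bounded away from zero. By equivalence of norms on polynomials of degree at most $\ell$, some admissible $\tau$ gives $|\Delta|\ge c_0$. The matrix $A$ was modified $k+1\le n$ times, which proves the claim.

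\subsubsection*{Part 2 (Determinant Bound)}
\emph{Claim: There is $c_1>0$ with the following property. Consider $\theta\in\Theta$ and inputs in $[-1,1]^m$ with $|\Delta|\ge c_0$. If $\alpha\in\R^{d\times m}$, $M\ge\max\{1,\norm\alpha\}$, and $\norm{Z\alpha-Z_s}\le\varepsilon$, then}
\begin{equation}\label{eq:key}
M^q\varepsilon^{m-q}\ge c_1.
\end{equation}

Suppose instead that $M^q\varepsilon^{m-q}\to0$ along a sequence of such data. Then $\varepsilon\to0$. The left kernel of $Z$ has dimension at least
\[
n+m(\ell+1)-d=(m-q)\ell+1.
\]
Choose this many orthonormal vectors in it. Passing to a subsequence, we may assume that these vectors, the parameters, and the inputs converge. Let $\mathcal N$ be the span of the limit vectors. Since $r^\top Z=0$ implies $\norm{r^\top Z_s}\le\varepsilon\norm r$, the space $\mathcal N$ annihilates the limits of both $Z$ and $Z_s$.

Write $r=(\xi,\eta_0,\dots,\eta_\ell)$, and let $\mathcal N_k$ consist of those $r\in\mathcal N$ with $\eta_j=0$ for $j>k$. We have $\mathcal N_0=\{0\}$. Indeed, take $r\in\mathcal N_0$ and write $\xi^\top=\psi^\top(A-I)$, all quantities being limits. Then $r^\top Z_s=0$ gives $\eta_0^\top=\psi^\top B$. Hence $0=r^\top z_t=\psi^\top(x_{t+1}-x_t)$ for $t<n$, and $|\Delta|\ge c_0$ yields $\psi=0$.

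By the pigeonhole principle, some $k\in\I_{[1,\ell]}$ satisfies
\[
\dim\mathcal N_k-\dim\mathcal N_{k-1}\ge g:=m-q+1.
\]
So there are $g$ vectors in $\mathcal N_k$ whose components $\eta_k\in\R^m$ are independent. For $q=0$, this is already a contradiction. For $q\ge1$, these vectors are the rows of the limit of a sequence of matrices $R=[\Xi\ R_0\ \cdots\ R_\ell]$ with $RZ=0$. Define
\begin{equation}\label{eq:Rhat}
\hat R(z)=\Xi(zI-A)^{-1}B+\sum_{j=0}^\ell R_jz^j .
\end{equation}
For the limit data, $z^{-k}\hat R(z)$ tends to a matrix of rank $g$ as $z\to\infty$. Hence we can fix a set $\mathcal Z$ of $md+1$ large real numbers at which $(zI-A)^{-1}$ is bounded, $\hat R(z)$ has rank $g$, and $\hat R(z)^\dagger$ is bounded, uniformly along a tail of the sequence.

Let $\alpha_0^\top,\dots,\alpha_{d-1}^\top$ be the rows of $\alpha$, and set $\alpha_t=0$ for $t\ge d$. Extend $x_t$ and $u_t$ by zero to $t<0$, and put
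\[
X_j=\sum_{t=0}^{d-1}x_{t+j}\alpha_t^\top,\qquad U_j=\sum_{t=0}^{d-1}u_{t+j}\alpha_t^\top
\]
for integers $j\le\ell$. The hypothesis on $Z\alpha$ reads
\begin{equation}\label{eq:approx}
X_0=(I-A)^{-1}B+O(\varepsilon),\quad U_j=I+O(\varepsilon)
\end{equation}
for $j\in\I_{[0,\ell]}$. Introduce the polynomials
\begin{gather*}
P_x(z)=\sum_{i\ge0}X_{-i-1}z^i,\qquad P_u(z)=\sum_{i\ge0}U_{-i-1}z^i,\\
\alpha(z)=\sum_{i\ge0}\alpha_iz^i,\qquad T(z)=I+(z-1)P_u(z).
\end{gather*}
The extended sequences satisfy the state equation except in the step from $t=-1$ to $t=0$. Thus $X_{-i}=AX_{-i-1}+BU_{-i-1}+x_0\alpha_i^\top$ for $i\ge0$. Multiplying by $z^i$ and summing gives
\begin{equation}\label{eq:Px}
(zI-A)P_x(z)=BP_u(z)+x_0\alpha(z)^\top-X_0.
\end{equation}

Next, let $\beta_t=Rz_t$ for $t\le d-1$. This vanishes unless $-\ell\le t\le-1$. For $i\ge0$, we have
\[
\Xi X_{-i-1}+\sum_{j=0}^\ell R_jU_{j-i-1}=\sum_{t=0}^{d-1}\beta_{t-i-1}\alpha_t^\top.
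\]
Multiply by $z^i$ and sum over $i\ge0$. Only terms with $i\ge t$ contribute on the right, which therefore becomes $\beta(z)\alpha(z)^\top$ with $\beta(z)=\sum_{i\ge0}\beta_{-i-1}z^i$. Eliminating $P_x$ by \eqref{eq:Px}, we find
\begin{multline*}
\hat R(z)P_u(z)-\Xi(zI-A)^{-1}X_0\\
+\sum_{j=1}^\ell R_j\sum_{i=0}^{j-1}U_{j-i-1}z^i=\tilde\beta(z)\alpha(z)^\top,
\end{multline*}
where $\tilde\beta(z)=\beta(z)-\Xi(zI-A)^{-1}x_0$ is a column vector.

Now let $z\in\mathcal Z$ and multiply by $z-1$. We use \eqref{eq:approx}, the geometric sum, and
\[
(1-z)(zI-A)^{-1}(I-A)^{-1}=(zI-A)^{-1}-(I-A)^{-1}.
\]
The second and third terms on the left together become $\hat R(z)-\hat R(1)+O(\varepsilon)$. Since $\hat R(1)=RZ_s=O(\varepsilon)$, we arrive at
\begin{equation}\label{eq:rankone}
\hat R(z)T(z)=(z-1)\tilde\beta(z)\alpha(z)^\top+O(\varepsilon).
\end{equation}
The error term comes only from \eqref{eq:approx} and $\hat R(1)$, so it contains no factor $M$.

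Decompose $T=(I-\hat R^\dagger\hat R)T+\hat R^\dagger\hat RT$ at $z\in\mathcal Z$. The first summand has rank at most $m-g=q-1$. By \eqref{eq:rankone}, the second is within $O(\varepsilon)$ of a matrix of rank at most one. Hence the $m-q$ smallest singular values of $T(z)$ are $O(\varepsilon)$. The others are $O(M)$, because the inputs are bounded. Therefore,
\[
\det T(z)=O(M^q\varepsilon^{m-q})\to0,\qquad z\in\mathcal Z.
\]
The polynomial $\det T$ has degree at most $md$, so Lagrange interpolation on $\mathcal Z$ gives $\det T(1)\to0$. This contradicts $T(1)=I$ and proves \eqref{eq:key}.

\subsubsection*{Part 3 (An Indistinguishable Plant)}
Fix an experiment, and take $\theta$ and its noise-free trajectory from Part~1. Let $W=W_\delta(Z)$ and $\varepsilon=\norm{WZ_s}$. By \eqref{eq:ridge} and linearity of the minimizer, there is $\alpha\in\R^{d\times m}$ with $\norm{Z\alpha-Z_s}\le\varepsilon$ and $\delta\norm\alpha\le\varepsilon$. For $\delta\in(0,1]$, apply \eqref{eq:key} with $M=\max\{1,\varepsilon/\delta\}$. This gives $\varepsilon^{m-q}\ge c_1$ or $\varepsilon^m\ge c_1\delta^q$. In either case,
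\begin{equation}\label{eq:eps}
\varepsilon\ge c_2\,\delta^{q/m}
\end{equation}
for a constant $c_2>0$. For $\delta=0$, \eqref{eq:key} gives $\varepsilon>0$.

Choose a unit vector $f$ with $\norm{f^\top WZ_s}=\varepsilon$. For a constant $\tau\in(0,1]$ specified below, put $r=\tau Wf=(\xi,\eta_0,\dots,\eta_\ell)$. Then
\begin{equation}\label{eq:r}
\norm r\le\tau,\quad\norm{r^\top Z}\le\tau\delta,\quad\norm{r^\top Z_s}=\tau\varepsilon.
\end{equation}
Let $A'=A+b\xi^\top$, extend the input by zero to $t\ge N$, and consider
\begin{equation}\label{eq:alt}
\begin{aligned}
x'_{t+1}&=A'x'_t+Bu_t+b\sum_{j=0}^\ell\eta_j^\top u_{t+j},\quad x'_0=x_0,\\
y'_t&=Cx'_t+Du_t.
\end{aligned}
\end{equation}

Despite the future inputs, this is a causal system of order $n$. To see this, define $K_\ell=0$ and $K_{j-1}=A'K_j+b\eta_j^\top$ for $j=\ell,\dots,0$. Since $A'V_j\subseteq V_{j+1}$ for $j\le\ell-1$, the range of $K_j$ lies in $V_{\ell-j}$ for $j\ge0$. Thus $CK_j=0$ for $j\ge1$. With the state $x'_t-\sum_{j=0}^{\ell-1}K_ju_{t+j}$, system \eqref{eq:alt} takes the form \eqref{eq:sys} with parameter
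\[
\theta'=\Big(A',\,B+K_{-1},\,C,\,D+CK_0,\,x_0-\sum_{j=0}^{\ell-1}K_ju_j\Big).
\]
In particular, $\norm{\theta'-\theta}=O(\tau)$.

The difference $x'_t-x_t$ starts at zero, has dynamics matrix $A'$, and is forced by $b\,r^\top z_t$. As $CA'^{\,j}b=0$ for $j\le\ell-2$,
\[
y'_t-y_t=\sum_{j=0}^{t-\ell}CA'^{\,t-1-j}b\,r^\top z_j .
\]
For $t\le N-1$, only columns of $Z$ occur in this sum, so $y'_t-y_t=O(\tau\delta)$ by \eqref{eq:r}. Likewise, the transfer functions of $\theta'$ and $\theta$ differ by
\begin{equation}\label{eq:diff}
C(zI-A')^{-1}b\,\hat r(z),
\end{equation}
where $\hat r$ is \eqref{eq:Rhat} for $R=r^\top$.

Fix $\tau$ so small that $\theta'\in\Theta$ and $\norm{y'_t-y_t}\le\delta$ for $t\le N-1$. Since $\hat r(1)=r^\top Z_s$, relations \eqref{eq:b}, \eqref{eq:r}, and \eqref{eq:diff} give $\norm{G(\theta')-G(\theta)}\ge c_3\varepsilon$ for a constant $c_3>0$.

By induction on $t$, the experiment applies the same inputs and receives the same measurements for $\theta$ without noise as for $\theta'$ with the noise $y_t-y'_t$. It returns the same estimate in both cases, so its error is at least $c_3\varepsilon/2$. For $\delta>0$, the theorem follows from \eqref{eq:eps}. For $\delta=0$, it follows from $\varepsilon>0$ with $q=m-1$. \eop

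\subsection{Proofs of Corollary 1 and Remark 3}

For $\gamma=1/h$, we have $s=q=\lceil m/h\rceil$, and for $\gamma=q/m$, we have $s=\gcd(m,q)$. Choose $\Theta$ so small that Theorem~2 applies to these finitely many exponents with $h,q\in\I_{[1,m]}$. This gives all upper bounds, since the case $h>m$ follows from $h=m$.

Theorem~3 gives $\E_N(\delta)\ge c\,\delta^{(q-1)/m}$ for $N<N_q$, and $(q-1)/m<1/h$ for $q=\lceil m/h\rceil$. It also excludes exact recovery for $N<N_m$. It remains to show $\E_N(\delta)\ge c\,\delta$ for every $N$. Changing $D^\circ$ by a matrix of norm $\min\{\rho,m^{-1/2}\}\delta$, $\delta\le1$, changes $G$ by the same matrix and every output by at most $\delta$. The noise can hide this change, which proves Corollary~1.

For Remark~3, take $N=N_{m+1}-1$ and $\theta=\theta^\circ$. Then $Z$ has more rows than columns, so some $r$ with $\norm r=\tau$ satisfies $r^\top Z=0$. For a small constant $\tau$, system \eqref{eq:alt} defines a parameter $\theta'\in\Theta$ with identical data. The difference \eqref{eq:diff} is nonzero for every $r\ne0$, because $CA'^{\,\ell-1}b\ne0$ and $(A,B)$ is controllable. Two distinct transfer functions of order at most $n$ differ in their first $2n+1$ Markov parameters. By compactness of the sphere $\norm r=\tau$, this difference is bounded away from zero. \eop

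\end{document}
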